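\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\gap}{\mathsf{gap}_{\mathsf{CCE}}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\RQ}{\textsf{Robust-Q-FTRL}}

\title{A Short Proof that Robust-Q-FTRL\\ Breaks the Curse of Multiagency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust Markov game, each agent maximizes its worst-case return over a set of transition kernels. Shi, Gai, Mazumdar, Chi and Wierman proved that, for fictitious total variation uncertainty sets, the algorithm \RQ{} finds an $\varepsilon$-robust coarse correlated equilibrium from $\widetilde O\big(SH^6\sum_iA_i\min\{H,1/\min_i\sigma_i\}/\varepsilon^4\big)$ samples. We give a short proof of this theorem for the unchanged algorithm. It consists of four one-step inequalities and a backward induction, and it quotes only McDiarmid's inequality. The variance bonus is absorbed by passing from a value $v$ to $v+2\lambda v^2$. The statistical error is controlled by the bias of the empirical robust backup, which carries a factor $\sqrt{\sigma_i}$. The proof gives explicit constants and covers every $\varepsilon\in(0,H]$. As in the original proof, the equilibrium gap is evaluated by the robust Bellman recursion, and we show by an example that the theorem must be read in this way.
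\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Agents trained together in a simulator are usually deployed under somewhat different dynamics. Distributionally robust Markov games (RMGs) account for this by letting each agent judge a policy by its worst return over an uncertainty set around the nominal kernel.

Consider $n$ agents, $S$ states, horizon $H$, and $A_i$ actions for agent $i$. Estimating the whole nominal kernel costs a factor $\prod_iA_i$ in samples, which is known as the curse of multiagency. \citet{shi2024breaking} removed this factor for RMGs with \emph{fictitious} uncertainty sets. These are balls, here of total variation (TV) radius $\sigma_i$, around the nominal kernel averaged over the other agents' actions. Their main result (Theorem~2 there) says that \RQ{} learns an $\varepsilon$-robust coarse correlated equilibrium (CCE) from
\begin{equation}\label{eq:rate}
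\widetilde O\bigg(\frac{SH^6D\sum_{i=1}^nA_i}{\varepsilon^4}\bigg)
\quad\text{samples, where}\quad
D\coloneqq\min\Big\{H,\frac1{\min_i\sigma_i}\Big\}.
\end{equation}

\subsection{Two difficulties in the analysis}

At each time step, \RQ{} runs $K$ rounds of online learning with batches of $N$ samples. The rate \eqref{eq:rate} corresponds to $K\approx H^3/\varepsilon^2$ and $N\approx H^2D/\varepsilon^2$. The obvious estimates give neither.

\paragraph{Accumulation of the bonus.}
Each value estimate includes a bonus proportional to a variance. A single such variance can be of order $H^2$, and one must show that all $H$ of them together still contribute only order $H^2$. The usual tool is the law of total variance along a Markov chain. In an RMG, different value functions have different worst-case kernels, so variances have to be transferred from one chain to another.

\paragraph{Accumulation of the statistical error.}
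Robust values have span at most $D$, which gives an error of about $D/\sqrt N$ per step. The theorem needs $\sqrt{D/N}$. The original proof gains the factor $\sqrt D$ through Bernstein's inequality and two more total-variance arguments.

\medskip
These two matters take up most of the original proof, which leads to our question:
\begin{center}
\emph{Can the full rate \eqref{eq:rate} be proved by looking at one time step at a time?}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{shi2024breaking} & This work\\
\midrule
Auxiliary value functions & three families & none\\
Products of worst-case kernels & three families & none\\
Summing variances over steps & three lemmas, with changes of kernel & one convex transform\\
Concentration & Bernstein with a net, and Freedman & McDiarmid\\
Regret bound & specialized from a quoted theorem & proved directly\\
Range of $\varepsilon$ & $(0,\sqrt D]$ & $(0,H]$\\
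\bottomrule
\end{tabular}
\caption{The two proofs of \eqref{eq:rate}. They concern the same algorithm and the same equilibrium gap.}
\label{tab:compare}
\end{table}

\subsection{Contributions}

We answer the question affirmatively in Theorem~\ref{thm:main}. Table~\ref{tab:compare} compares the two proofs. There is one observation for each difficulty.
\begin{itemize}
\item For $\phi(x)=x+2\lambda x^2$, one has $\E\phi(X)=\phi(\E X)+2\lambda\Var(X)$. Thus $\phi$ absorbs a bonus $\lambda\Var(X)$. Since $\phi$ is convex and increasing, Jensen's inequality also moves it inside a worst-case expectation, whatever the uncertainty set. It follows that $\phi$ of the value estimate satisfies a Bellman inequality with no variance term.
\item Under TV uncertainty, the empirical robust backup of a vector of span at most $1/\sigma$ has bias at most $\frac12\sqrt{\text{span}/N}$. Its fluctuations are larger, but they average out over the $K$ rounds. The error is therefore at most $\sqrt{D/N}$ at every step and state, and these errors can simply be added.
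\end{itemize}

\paragraph{Notation.}
We write $[T]=\{1,\dots,T\}$, $x_+=\max\{x,0\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. For $P\in\Delta(\cS)$ and $V\in\mathbb R^{\cS}$, the mean and variance of $V$ under $P$ are $PV$ and $\Var_P(V)$, and $\spn V=\max V-\min V$. Inequalities, scalar functions and the addition of scalars act on vectors entrywise. Logarithms are natural, and $\widetilde O$ omits logarithmic factors.

\subsection{Related works}

\paragraph{Standard Markov games.}
V-learning learns a CCE without the factor $\prod_iA_i$ \citep{jin2021v,song2021can}. With a generative model, the Q-FTRL algorithm of \citet{li2022minimax} needs $\widetilde O(SH^4\sum_iA_i/\varepsilon^2)$ samples. \RQ{} inherits its learning rates and its bonus from that algorithm. Our Lemma~\ref{lem:regret} is the regret bound underlying both. We prove it by the standard potential argument for exponential weights \citep[see][]{cesa2007improved} and claim no novelty for it.

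\paragraph{Finite-sample analysis of robust Markov games.}
\citet{shi2024sample} treat TV balls indexed by joint actions, at a cost proportional to $\prod_iA_i$. \citet{wang2026breaking} avoids that factor in the same model, using $\widetilde O(SH^5D^4\max_iA_i/\varepsilon^4)$ samples. \citet{jiao2024minimax} obtain an $\varepsilon^{-2}$ rate for contamination sets, where the backup is affine in the nominal kernel. \citet{gai2026taming} extend fictitious sets to linear function approximation, using $\widetilde O(H^9d^3/\varepsilon^4)$ samples in dimension $d$. None of these results implies \eqref{eq:rate}, and we know of no earlier proof of it other than the original.

\paragraph{Origins of the techniques.}
The closest work on the statistical side is \citet{wang2026breaking}. It also propagates one-step errors by backward induction, and it uses the tail-integral formula \eqref{eq:tail} to bound the bias by $\spn V/(2\sqrt N)$. What we add is the factor $\sqrt\sigma$, which makes such an argument strong enough for \eqref{eq:rate}. The span bound in Lemma~\ref{lem:span} is due to \citet{shi2023curious,shi2024sample}.

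The quadratic transform is a one-step form of the total-variance argument \citep{azar2013minimax}. \citet{lee2025minimax} carry a quadratic function of the value through a backward induction for non-robust Markov decision processes. Viewing a mean plus a multiple of a variance as a certainty equivalent goes back to \citet{pratt1964risk}. Our use of this idea rests on the fact that the transform also passes through the worst case over kernels.

\section{Preliminaries}

\subsection{Standard Markov games}

A finite-horizon Markov game has a state space $\cS$ of size $S$ and action sets $\cA_i$ of sizes $A_i$, $i\in[n]$. If the joint action $\bm a$ is played in state $s$ at step $h\in[H]$, agent $i$ receives $r_{i,h}(s,\bm a)\in[0,1]$, and the next state has nominal law $P^0_{h,s,\bm a}\in\Delta(\cS)$. A product Markov policy $\pi=(\pi_h)_{h\in[H]}$ lets the agents draw their actions independently from distributions $\pi_{i,h}(s)\in\Delta(\cA_i)$. The subscript $-i$ refers to all agents other than $i$.

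\subsection{Worst-case expectations}

For $\sigma\in(0,1]$, $P\in\Delta(\cS)$ and $V\in\mathbb R^{\cS}$, let
\[
\cR_\sigma(P,V)\coloneqq\min\big\{P'V:\ P'\in\Delta(\cS),\ \tfrac12\|P'-P\|_1\le\sigma\big\}.
\]
This is nondecreasing in $V$, and $\cR_\sigma(P,V+t)=\cR_\sigma(P,V)+t$ for every scalar $t$.

\section{Robust Markov Games with Fictitious Uncertainty Sets}\label{sec:rmg}

\subsection{Robust values and equilibria}

Given $\pi_h$, agent $i$ centers its ball at the nominal kernel averaged over the other agents. For $a\in\cA_i$, its robust backup of $V\in\mathbb R^{\cS}$ is
\[
(B^{\pi_h}_{i,h}V)(s,a)\coloneqq
\E_{\bm a_{-i}}\big[r_{i,h}(s,(a,\bm a_{-i}))\big]
+\cR_{\sigma_i}\Big(\E_{\bm a_{-i}}\big[P^0_{h,s,(a,\bm a_{-i})}\big],\,V\Big),
\qquad \bm a_{-i}\sim\pi_{-i,h}(s).
\]
Let $\xi=(\xi_h)_{h\in[H]}$, where $\xi_h$ is a distribution over product policies for step $h$. The value of following $\xi$ and the value of the best deviation from it vanish at step $H+1$ and are given by
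\begin{align}
V^{\xi}_{i,h}(s)&=\E_{\pi_h\sim\xi_h}\big\langle\pi_{i,h}(s),\,(B^{\pi_h}_{i,h}V^{\xi}_{i,h+1})(s,\cdot)\big\rangle,\label{eq:V}\\
V^{\star,\xi}_{i,h}(s)&=\max_{a\in\cA_i}\ \E_{\pi_h\sim\xi_h}\,(B^{\pi_h}_{i,h}V^{\star,\xi}_{i,h+1})(s,a).\label{eq:Vstar}
\end{align}
Both lie in $[0,H]$. When $\xi$ is concentrated on one policy $\pi$, \eqref{eq:V} is the robust Bellman equation for the worst-case return $V^\pi_{i,h}$ \citep{iyengar2005robust}. By monotonicity and backward induction, \eqref{eq:Vstar} is the largest value of \eqref{eq:V} that agent $i$ can obtain by replacing its own component with a fixed Markov policy. We call $\xi$ an \emph{$\varepsilon$-robust CCE} if
\begin{equation}\label{eq:gap}
\gap(\xi)\coloneqq\max_{i\in[n],\,s\in\cS}\big\{V^{\star,\xi}_{i,1}(s)-V^{\xi}_{i,1}(s)\big\}\le\varepsilon.
\end{equation}

This is the quantity bounded in the proof of \citet{shi2024breaking}. They write its two terms as $\E_{\pi\sim\xi}[V^{\star,\pi_{-i},\sigma_i}_{i,1}]$ and $\E_{\pi\sim\xi}[V^{\pi,\sigma_i}_{i,1}]$. Their Appendices~C.1 and~C.3 choose the deviation before $\pi$ is drawn and evaluate both terms by the recursion \eqref{eq:V}. Proposition~\ref{prop:reading} below shows that their notation cannot be taken to mean an ordinary average over whole policies.

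\subsection{Properties of the robust backup}

The next two lemmas contain everything we use about the TV distance. They are proved in Appendix~\ref{app:tv}.

\begin{lemma}\label{lem:tv}
For all $\sigma\in(0,1]$, $P\in\Delta(\cS)$ and $V\in\mathbb R^{\cS}$,
\begin{equation}\label{eq:tail}
\cR_\sigma(P,V)=\min V+\int_{\min V}^{\max V}\big(P(V>t)-\sigma\big)_+\,dt .
\end{equation}
Let $\widehat P$ be the empirical distribution of $N$ independent samples from $P$. Then changing one sample changes $\cR_\sigma(\widehat P,V)$ by at most $\spn V/N$, and
\begin{equation}\label{eq:bias}
0\le\E\,\cR_\sigma(\widehat P,V)-\cR_\sigma(P,V)\le\frac{\spn V}{2}\sqrt{\frac\sigma N}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:span}
For all $\xi$, $i$ and $h$, the vectors $V^\xi_{i,h}$ and $V^{\star,\xi}_{i,h}$ have span at most $\min\{H,1/\sigma_i\}$.
\end{lemma}

\section{Sample-Efficient Learning: Algorithm and Theory}

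\subsection{Problem setting and goal}

The learner has a generative model. A query $(h,s,\bm a)$ returns the rewards and a fresh sample from $P^0_{h,s,\bm a}$. The goal is to find an $\varepsilon$-robust CCE with probability at least $1-\delta$ from few queries.

\subsection{The algorithm}

We restate \RQ{} \citep[Algorithms~1 and~2]{shi2024breaking}. Its inputs are integers $K\ge2$ and $N\ge1$ and a level $\delta\in(0,1)$. It uses an absolute constant $c_\alpha\ge24$ and a sufficiently large absolute constant $c_{\mathsf b}$; we allow any $c_{\mathsf b}\ge3\sqrt{c_\alpha}$. Put
\[
c=c_\alpha\log K,\qquad
L=\log\frac{KS\sum_iA_i}{\delta},\qquad
\lambda=c_{\mathsf b}\sqrt{\frac{L^3}{KH}},
\]
and, for $k\in[K]$,
\[
\alpha_k=\frac{c}{k-1+c},\qquad
w_k=\alpha_k\prod_{j=k+1}^K(1-\alpha_j),\qquad
\eta_{k+1}=\sqrt{\frac{\log K}{\alpha_kH}}=\sqrt{\frac{k-1+c}{c_\alpha H}}.
\]
Since $\alpha_1=1$, the weights $w_k$ sum to one. Start from $\hV_{i,H+1}=0$, $Q^0_{i,h}=0$ and uniform $\pi^1_{i,h}(s)$. For $h=H,\dots,1$, do the following.
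\begin{enumerate}
\item In each round $k=1,\dots,K$, for every $i$, $s$ and $a\in\cA_i$, make $N$ independent queries at $(h,s,(a,\bm a_{-i}))$, each with a fresh $\bm a_{-i}\sim\pi^k_{-i,h}(s)$. Let $r^k_{i,h}(s,a)$ be the average reward of agent $i$, and let $P^k_{i,h,s,a}$ be the empirical law of the next state. These define the empirical backup
\[
(\hB^k_{i,h}V)(s,a)\coloneqq r^k_{i,h}(s,a)+\cR_{\sigma_i}(P^k_{i,h,s,a},V).
\]
Then set
\[
q^k_{i,h}=\hB^k_{i,h}\hV_{i,h+1},\qquad
Q^k_{i,h}=(1-\alpha_k)Q^{k-1}_{i,h}+\alpha_kq^k_{i,h},\qquad
\pi^{k+1}_{i,h}(s)\propto\exp\big(\eta_{k+1}Q^k_{i,h}(s,\cdot)\big).
\]
\item For every $i$ and $s$, set
\begin{equation}\label{eq:Vhat}
\hV_{i,h}(s)=\min\bigg\{\sum_{k=1}^Kw_k\Big[\big\langle\pi^k_{i,h}(s),q^k_{i,h}(s,\cdot)\big\rangle
+\lambda\Var_{\pi^k_{i,h}(s)}\big(q^k_{i,h}(s,\cdot)\big)\Big]+\lambda H,\ H-h+1\bigg\}.
\end{equation}
\end{enumerate}
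The output is $\widehat\xi$, where $\widehat\xi_h$ puts mass $w_k$ on $\pi^k_h=\pi^k_{1,h}\times\dots\times\pi^k_{n,h}$. The algorithm makes $HKNS\sum_iA_i$ queries. All entries of $q^k_{i,h}$, $Q^k_{i,h}$ and $\hV_{i,h}$ lie in $[0,H-h+1]$.

\subsection{Theoretical guarantees}

\begin{theorem}[Upper bound]\label{thm:main}
Consider any RMG with fictitious TV uncertainty sets of radii $\sigma_i\in(0,1]$. For all $K\ge2$, $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the output of \RQ{} satisfies
\begin{equation}\label{eq:main}
\gap(\widehat\xi)\le6c_{\mathsf b}\sqrt{\frac{H^3L^3}{K}}+2\sqrt{\frac{H^2D}{N}}.
\end{equation}
In particular, for any $\varepsilon\in(0,H]$, it is an $\varepsilon$-robust CCE with that probability whenever
\begin{equation}\label{eq:KN}
N\ge\frac{16H^2D}{\varepsilon^2}\qquad\text{and}\qquad K\ge\frac{144c_{\mathsf b}^2H^3L^3}{\varepsilon^2}.
\end{equation}
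Hence $\widetilde O\big(SH^6D\sum_iA_i/\varepsilon^4\big)$ samples suffice.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\paragraph{Comparison with the original theorem.}
Theorem~2 of \citet{shi2024breaking} assumes $\varepsilon\le\sqrt D$, and its statement leaves out logarithmic factors. The last step of its proof (Appendix~C.3 there) shows them: a factor $\log^3(KSH\sum_iA_i/\delta)$ in $K$ and one logarithm in $N$. Up to the absolute constant, those conditions imply \eqref{eq:KN}. Some dependence of $K$ on the $A_i$ is necessary. If $n=S=H=1$, one action pays $1$ and the others pay $0$, then every iterate plays the good action with probability at most $e^{\eta_{K+1}}/A_1$.

\paragraph{Why the gap is defined recursively.}
One could instead draw a whole policy $\pi\sim\widehat\xi$, compute its robust value, and average. The adversary would then know the future draws. Since $\cR_\sigma(P,V)$ is not linear in $V$, this differs from \eqref{eq:V}, and the algorithm has no guarantee of this kind.

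\begin{proposition}\label{prop:reading}
Fix $c_\alpha$, $c_{\mathsf b}$ and $\delta$. For every sufficiently large $K$, there are a game with $n=3$, $H=2$, $S=4$, $A_i=2$, $\sigma_i=1/2$ and a fixed policy $\pi_3'$ of agent $3$ such that, with probability tending to one as $N\to\infty$,
\[
\E_{\pi\sim\widehat\xi}\big[V^{\pi_3'\times\pi_{-3}}_{3,1}(s)\big]-\E_{\pi\sim\widehat\xi}\big[V^{\pi}_{3,1}(s)\big]\ge\frac1{20}
\qquad\text{for all }s\in\cS.
\]
\end{proposition}

The left side only increases if the deviation is optimized, whether outside or inside the expectation. So the theorem would be false under either of these readings. The proposition is proved in Appendix~\ref{app:example} and plays no part in the proof of Theorem~\ref{thm:main}.

\paragraph{Technical insights.}
The proof compares both true values directly with $\hV$. The regret bound makes $\hV$ a supersolution of the empirical best-response recursion. The transform $\hV+2\lambda\hV^2$ is a subsolution of the empirical evaluation recursion, up to $6\lambda H$ per step. The true values satisfy the opposite inequalities, up to $\sqrt{D/N}$ per step. Both recursions are monotone, so the gap is at most $H(6\lambda H+2\sqrt{D/N})$, which is \eqref{eq:main}.

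\section{Conclusion}

The sample complexity of \RQ{} follows from inequalities that each involve one time step. A convex transform handles the bonus, and a bias estimate handles the statistical error. The first device uses nothing about the TV distance, so for another divergence only Lemma~\ref{lem:stat} needs to be replaced. We have not improved the exponents in \eqref{eq:rate}. In our bound the batch size $N$ pays for the bias \eqref{eq:bias}, which suggests trying less biased estimates of the backup to reduce the factor $\varepsilon^{-4}$.

\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{McDiarmid's inequality.}
Let $f$ be a function of $N$ independent random variables that changes by at most $b$ when any one of them is changed. Then
\begin{equation}\label{eq:mcd}
\E\,e^{t(f-\E f)}\le e^{t^2Nb^2/8}\qquad\text{for all }t\in\mathbb R.
\end{equation}
See \citet{mcdiarmid1989}, or the proof of Theorem~6.2 in \citet{boucheron2013}.

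\paragraph{A reduction.}
The first term of \eqref{eq:main} equals $6\lambda H^2$, and the gap never exceeds $H$. We may therefore assume from now on that
\begin{equation}\label{eq:small}
\lambda H\le1/4 .
\end{equation}
This implies $K\ge144c_\alpha HL^3$. Since $L\ge\log2$, we get $K\ge3$, and so
\begin{equation}\label{eq:Klarge}
1\le\log K\le L,\qquad c\ge24,\qquad K\ge8HcL .
\end{equation}

\paragraph{Properties of the learning rates.}
Let $k_0=\lceil K/2\rceil$. Then
\begin{equation}\label{eq:weights}
\max_kw_k\le\frac cK,\qquad\qquad\sum_{k\le k_0}w_k=\prod_{k=k_0+1}^K(1-\alpha_k)\le K^{-4}.
\end{equation}
The first bound holds because $w_k/w_{k-1}=(k-2+c)/(k-1)\ge1$ and $w_K=\alpha_K\le c/K$. In the second, the product has at least $K/3$ factors, each at most $e^{-c/(2K)}$, and $c\ge24\log K$.

\section{Proof for Section~\ref{sec:rmg}}\label{app:tv}

\subsection{Proof of Lemma~\ref{lem:tv}}

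Every distribution $P'$ satisfies $P'V=\min V+\int_{\min V}^{\max V}P'(V>t)\,dt$. If $P'$ is within TV distance $\sigma$ of $P$, then $P'(V>t)\ge(P(V>t)-\sigma)_+$. To get equality for all $t\ge\min V$ at once, remove mass $\sigma$ from $P$, starting with the largest values of $V$, and put it on a minimizer of $V$. This proves \eqref{eq:tail}. Changing one sample changes each $\widehat P(V>t)$ by at most $1/N$, which gives the second claim.

For \eqref{eq:bias}, let $Y_p$ be the mean of $N$ independent Bernoulli$(p)$ variables. At a level $t$ with $P(V>t)=p$, the bias of the integrand in \eqref{eq:tail} is
\[
b(p)\coloneqq\E(Y_p-\sigma)_+-(p-\sigma)_+=
\begin{cases}\E(Y_p-\sigma)_+,&p\le\sigma,\\ \E(\sigma-Y_p)_+,&p\ge\sigma.\end{cases}
\]
Since $Y_p$ is stochastically increasing in $p$, this is largest at $p=\sigma$. Hence
\[
0\le b(p)\le b(\sigma)=\tfrac12\E|Y_\sigma-\sigma|\le\tfrac12\sqrt{\sigma/N},
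\]
and integrating over $t$ gives \eqref{eq:bias}.\qed

\subsection{Proof of Lemma~\ref{lem:span}}

By \eqref{eq:tail}, every entry of $B^{\pi_h}_{i,h}V$ lies between $\min V$ and $\min V+1+(1-\sigma_i)\spn V$. So do averages and maxima of such entries. If $\spn V\le1/\sigma_i$, this interval has length at most $1/\sigma_i$. Backward induction in \eqref{eq:V} and \eqref{eq:Vstar} gives the bound $1/\sigma_i$. The bound $H$ holds because the values lie in $[0,H]$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof pipeline}

Consider an agent $i$ and drop it from the subscripts of values and backups. Write $V_h=V^{\widehat\xi}_{i,h}$, $V_h^\star=V^{\star,\widehat\xi}_{i,h}$ and $B^k_h=B^{\pi^k_h}_{i,h}$. The empirical versions of the recursions \eqref{eq:V} and \eqref{eq:Vstar} are given by the operators
\[
(\hT_hV)(s)=\sum_{k=1}^Kw_k\big\langle\pi^k_{i,h}(s),(\hB^k_hV)(s,\cdot)\big\rangle,\qquad
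(\hT^\star_hV)(s)=\max_{a\in\cA_i}\sum_{k=1}^Kw_k(\hB^k_hV)(s,a).
\]
Both are monotone and commute with the addition of scalars. Put
\[
\phi(x)=x+2\lambda x^2,\qquad\zeta=\sqrt{D/N}.
\]

\paragraph{Step 1: four one-step inequalities.}
The following lemmas hold under \eqref{eq:small} and are proved in Appendix~\ref{app:aux}. The first two hold for every outcome of the samples.

\begin{lemma}[Regret]\label{lem:regret}
For all $h\in[H]$, $\ \hT^\star_h\hV_{h+1}\le\hV_h$.
\end{lemma}

\begin{lemma}[Bonus]\label{lem:bonus}
For all $h\in[H]$, $\ \phi(\hV_h)\le\hT_h\,\phi(\hV_{h+1})+6\lambda H$.
\end{lemma}

\begin{lemma}[Statistical error]\label{lem:stat}
With probability at least $1-\delta$, for all agents and all $h\in[H]$,
\[
V^\star_h\le\hT^\star_hV^\star_{h+1}+\zeta\qquad\text{and}\qquad\hT_hV_{h+1}\le V_h+\zeta .
\]
\end{lemma}

\paragraph{Step 2: backward induction.}
On the event of Lemma~\ref{lem:stat}, we claim that
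\[
V^\star_h\le\hV_h+(H+1-h)\zeta\qquad\text{and}\qquad\phi(\hV_h)\le V_h+(H+1-h)(\zeta+6\lambda H).
\]
At $h=H+1$ all terms vanish. If the claims hold at $h+1$, then the lemmas give
\begin{align*}
V^\star_h&\le\hT^\star_hV^\star_{h+1}+\zeta\le\hT^\star_h\hV_{h+1}+(H+1-h)\zeta\le\hV_h+(H+1-h)\zeta,\\
\phi(\hV_h)&\le\hT_h\phi(\hV_{h+1})+6\lambda H\le\hT_hV_{h+1}+6\lambda H+(H-h)(\zeta+6\lambda H)\\
&\le V_h+(H+1-h)(\zeta+6\lambda H).
\end{align*}
Since $\hV_1\le\phi(\hV_1)$, the claims at $h=1$ give $V^\star_1-V_1\le6\lambda H^2+2H\zeta$ for every agent. This is \eqref{eq:main}. Under \eqref{eq:KN}, each of its two terms is at most $\varepsilon/2$.\qed

\subsection{Proof of auxiliary lemmas}\label{app:aux}

\subsubsection{Proof of Lemma~\ref{lem:regret}}

Fix $(i,h,s)$, and write $q^k$, $Q^k$, $\pi^k$ for the corresponding vectors indexed by $\cA_i$. Since $Q^K=\sum_kw_kq^k$, we must show that $\max Q^K\le\hV_h(s)$. Define
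\[
F_\eta(Q)=\frac1\eta\log\Big(\frac1{A_i}\sum_ae^{\eta Q(a)}\Big),\qquad\Phi_k=F_{\eta_{k+1}}(Q^k).
\]
Then $F_\eta(Q)\le\max Q\le F_\eta(Q)+(\log A_i)/\eta$, and $F_\eta(Q)$ is nondecreasing in $\eta>0$ by Jensen's inequality.

For $k>k_0$, put $\gamma=\eta_k/(1-\alpha_k)$ and $\theta=\alpha_k\gamma$, so that $\gamma Q^k=\eta_kQ^{k-1}+\theta q^k$. We have $\gamma\ge\eta_{k+1}$ and $\theta\le\lambda$, because
\[
1-\alpha_k=\frac{k-1}{k-1+c}\le\frac{\eta_k^2}{\eta_{k+1}^2}\le\frac{\eta_k}{\eta_{k+1}},
\qquad
\theta=\frac{c\,\eta_k}{k-1}\le\frac{2c}{K}\sqrt{\frac{2K}{c_\alpha H}}=\frac{\sqrt{8c_\alpha}\,\log K}{\sqrt{KH}}\le\lambda .
\]
As $\pi^k\propto e^{\eta_kQ^{k-1}}$, it follows that
\begin{align*}
\Phi_k\le F_\gamma(Q^k)&=(1-\alpha_k)\Phi_{k-1}+\frac{\alpha_k}{\theta}\log\big\langle\pi^k,e^{\theta q^k}\big\rangle\\
&\le(1-\alpha_k)\Phi_{k-1}+\alpha_k\big[\langle\pi^k,q^k\rangle+\lambda\Var_{\pi^k}(q^k)\big].
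\end{align*}
The last step applies $e^x\le1+x+x^2$ to $x=\theta(q^k(a)-\langle\pi^k,q^k\rangle)$, for which $|x|\le\lambda H\le1$.

Iterate this from $\Phi_{k_0}\le H$, use \eqref{eq:weights}, and add the nonnegative terms with $k\le k_0$. The result is
\[
\max Q^K\le\sum_{k=1}^Kw_k\big[\langle\pi^k,q^k\rangle+\lambda\Var_{\pi^k}(q^k)\big]+\frac H{K^4}+\frac{\log A_i}{\eta_{K+1}}.
\]
By \eqref{eq:Klarge}, each of the last two terms is at most $L\sqrt{c_\alpha H/K}\le\lambda H/3$. Also $\max Q^K\le H-h+1$. Thus $\max Q^K$ is at most both terms of the minimum in \eqref{eq:Vhat}.\qed

\subsubsection{Proof of Lemma~\ref{lem:bonus}}

On $[0,H]$ the function $\phi$ is increasing and convex, and by \eqref{eq:small} it is $2$-Lipschitz. Fix the samples and a state $s$. Draw $k$ with probability $w_k$, then $a\sim\pi^k_{i,h}(s)$, and let $X=q^k_h(s,a)$. The variance of $X$ is at least the average of its variances given $k$, so \eqref{eq:Vhat} yields $\hV_h(s)\le\E X+\lambda\Var(X)+\lambda H$. Both $\hV_h(s)$ and $\E X$ lie in $[0,H]$. Hence
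\begin{equation}\label{eq:absorb}
\phi\big(\hV_h(s)\big)\le\phi(\E X)+2\lambda\Var(X)+2\lambda H=\E\phi(X)+2\lambda H .
\end{equation}

Now $X=r+y$, where $r=r^k_{i,h}(s,a)\in[0,1]$ and $y=\min_{P'}P'\hV_{h+1}\in[0,H-1]$, with $P'$ ranging over the ball around $P^k_{i,h,s,a}$. By monotonicity and Jensen's inequality,
\[
\phi(y)=\min_{P'}\phi\big(P'\hV_{h+1}\big)\le\min_{P'}P'\phi(\hV_{h+1}).
\]
Therefore
\[
\phi(X)=r+\phi(y)+2\lambda r(r+2y)\le\big(\hB^k_h\phi(\hV_{h+1})\big)(s,a)+4\lambda H .
\]
Average over $(k,a)$ and substitute in \eqref{eq:absorb}.\qed

\subsubsection{Proof of Lemma~\ref{lem:stat}}

Fix $(i,h,s)$, and let $\cF_k$ be generated by all samples drawn before round $k$ of step $h$. We consider $1+A_i$ cases. In the first, $W=V_{h+1}$ and $\mu_k=\pi^k_{i,h}(s)$. In each of the others, $W=V^\star_{h+1}$ and every $\mu_k$ is the point mass at one fixed action. The vector $W$ depends only on the policies for steps after $h$, which were computed earlier. So $W$ is $\cF_1$-measurable, while $\mu_k$ and $B^k_h$ are $\cF_k$-measurable. Put
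\[
Z_k=\big\langle\mu_k,(\hB^k_hW-B^k_hW)(s,\cdot)\big\rangle .
\]
By \eqref{eq:V} and \eqref{eq:Vstar}, it suffices to have $\sum_kw_kZ_k\le\zeta$ in the first case and $\sum_kw_kZ_k\ge-\zeta$ in the others.

\paragraph{The bias.}
The empirical reward is unbiased. Lemma~\ref{lem:span} gives $\sigma_i(\spn W)^2\le\spn W\le D$. So \eqref{eq:bias} gives
\[
0\le\E[Z_k\mid\cF_k]\le\zeta/2 .
\]

\paragraph{The fluctuation.}
Let $Z_k'=Z_k-\E[Z_k\mid\cF_k]$ and $M=\sum_kw_kZ_k'$. Given $\cF_k$, each $(\hB^k_hW)(s,a)$ is a function of $N$ independent pairs (reward, next state). By Lemma~\ref{lem:tv}, changing one pair changes it by at most $(1+\spn W)/N\le2D/N$. Apply \eqref{eq:mcd} for each $a$, and average over $a\sim\mu_k$ using the convexity of the exponential:
\[
\E\big[e^{tZ_k'}\mid\cF_k\big]\le e^{t^2D^2/(2N)}\qquad\text{for all }t\in\mathbb R.
\]
By \eqref{eq:weights}, $\sum_kw_k^2\le c/K$, so successive conditioning gives $\E e^{tM}\le e^{t^2D^2c/(2NK)}$. By Markov's inequality with the optimal $t$, each of the events $\{M>\zeta/2\}$ and $\{M<-\zeta/2\}$ has probability at most
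\[
\exp\Big(-\frac{\zeta^2NK}{8D^2c}\Big)=\exp\Big(-\frac K{8Dc}\Big)\le e^{-L},
\]
where we used \eqref{eq:Klarge} and $D\le H$.

Each case requires excluding one such event. Over all $(i,h,s)$ there are $HS\sum_i(1+A_i)\le KS\sum_iA_i=\delta e^L$ cases, so a union bound completes the proof.\qed

\section{Proof of Proposition~\ref{prop:reading}}\label{app:example}

For a fixed game and a fixed $K$, the algorithm performs finitely many continuous updates. As $N\to\infty$, its output therefore converges in probability to that of the noiseless run, in which $\hB^k_{i,h}$ is replaced by $B^{\pi^k_h}_{i,h}$. The difference in the proposition is continuous in the output. It is thus enough to show that, for the noiseless run, this difference tends to $1/16$ as $K\to\infty$. Note that $\lambda\to0$, so \eqref{eq:Klarge} and \eqref{eq:weights} apply for large $K$.

\paragraph{Step 1: the game.}
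The states are $1,2,3,4$ and the actions are $0,1$. At step $1$ all rewards vanish. From any state, $a_3=0$ leads to a uniform state in $\{1,2\}$, and $a_3=1$ leads to state $3$. At step $2$, agent $1$ receives $a_1/\eta_{K+1}$, and agent $2$ receives $a_1a_2+\tau(1-a_2)$, with $\tau\in[0,1]$ chosen below. Agent $3$ receives $a_2,\frac12,\frac38,0$ in states $1,2,3,4$, respectively.

\paragraph{Step 2: agent 2 switches its action halfway.}
Let $g(x)=1/(1+e^{-x})$ and $\eta_1=0$. In round $k$ of step $2$, agent $1$ plays $1$ with probability $p_k=g(\eta_k/\eta_{K+1})$. The argument of $g$ stays in $[0,1]$, where $g'\ge1/6$, and it grows by at least $1/(4K)$ per round. So $p_{k+1}-p_k\ge1/(24K)$.

Let $\bar p_1=p_1$ and $\bar p_k=(1-\alpha_k)\bar p_{k-1}+\alpha_kp_k$. The increments $d_k=\bar p_{k+1}-\bar p_k$ satisfy
\[
(k+c)\,d_k=c\,(p_{k+1}-p_k)+(k-1)\,d_{k-1},
\]
where the last term is absent for $k=1$. By induction, $d_k\ge1/(48K)$.

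Let $m$ be the least index with $\sum_{k\le m}w_k\ge1/2$, and take $\tau=\bar p_m$. In round $k+1$, agent $2$ plays $1$ with probability $u_{k+1}=g\big(\eta_{k+1}(\bar p_k-\bar p_m)\big)$. If $k\ge K/2$ and $|k-m|\ge K^{2/3}$, the argument of $g$ has the sign of $k-m$ and magnitude at least a constant times $K^{1/6}$. By \eqref{eq:weights}, the remaining rounds have total weight $o(1)$, and $\sum_{k\le m}w_k\to1/2$. So when $k$ is drawn with probability $w_k$, the variable $u_k$ converges in distribution to a Bernoulli$(1/2)$ variable.

\paragraph{Step 3: the values of agent 3.}
It follows that $\hV_{3,2}\to(\frac12,\frac12,\frac38,0)$. At step $1$, the estimates $q^k_{3,1}(s,0)$ and $q^k_{3,1}(s,1)$ do not depend on $k$, and they tend to $\frac14$ and $\frac3{16}$. Under $\widehat\xi$, agent $3$ therefore plays $0$ at step $1$ with probability $1-o(1)$.

A policy $\pi$ drawn from $\widehat\xi$ has $V^\pi_{3,2}=(u_k,\frac12,\frac38,0)$, where $k$ has law $(w_k)$. Against this vector, action $0$ is worth $\frac12\min\{u_k,\frac12\}$, whose mean tends to $\frac18$. Action $1$ is always worth $\frac3{16}$. Hence $\E_{\pi\sim\widehat\xi}[V^\pi_{3,1}(s)]\to\frac18$, while the policy $\pi_3'$ that always plays $1$ earns $\frac3{16}$. The difference tends to $\frac1{16}$.\qed

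\end{document}
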